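# Asymptotically Optimal Ranking of Large Language Models via Single Judgments on Shared Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are often ranked by a noisy judge that compares their responses in pairs. Recent work repeats each comparison and filters the results by agreement. Its analysis treats different pairs as independent, although each response is reused against every opponent. We determine the optimal ranking error when responses are shared in this way. Suppose that $n$ models are drawn independently, their response distributions depend regularly on a scalar skill, and expected verdicts increase with skill. The judge is fixed but otherwise arbitrary. As $n$ and the number of prompts $m$ grow at any relative rate, the smallest expected Kendall error is $(2+o(1))(\pi m)^{-1/2}\int_0^1 I(\theta)^{-1/2}d\theta$, where $I$ is the Fisher information in those features of a response that the judge can distinguish. This bound holds even with unlimited repetitions or the judge's exact probabilities. We attain it with a method that never repeats a comparison, uses no reference labels, and knows neither the judge nor the response distributions. We also study judges that vary with $n$. For a fixed number of repetitions, single judgments reproduce truncated net-win scores when the judge has rank $o(n)$, and this can fail at rank $n^{1+\alpha}$ for every $\alpha>0$.

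## 1 Introduction

Pairwise judgments by an LLM are a common way to evaluate open-ended responses (Zheng et al., 2023). Each candidate model answers a collection of prompts, a judge compares the answers, and the verdicts are aggregated into a ranking. Since a second call to the judge may return a different verdict, it is natural to ask more than once. In *Ranking Large Language Models via Comparison Graph Truncation*, Anonymous (2027) repeats every comparison and discards those with weak agreement. Under a particular model, that paper shows that Bradley–Terry (BT) ranking is most accurate at a threshold near $2/3$. This leaves two basic questions open. What is the best ranking obtainable from a given judge, and how much repetition does it require?

The answers depend on how the comparisons are produced. The theory of Anonymous (2027) draws an independent win probability for each prompt and model pair, so every additional opponent brings new information. In that paper's experiments, however, a model answers each prompt once, and this response enters all $n-1$ of its comparisons. Such sharing limits the available information, because the comparisons cannot reveal more about a model than its responses do. It also lets different comparisons correct one another, because they measure the same responses.

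We show that the second effect asymptotically reaches the limit set by the first. Call the function describing how a response fares against other responses its *profile*. Even unlimited repetition reveals no more than the profiles. Conversely, the rate at which two responses receive the same verdict against common opponents reveals the inner product of their profiles. A preliminary ranking then indicates which profiles signal higher skill. Theorem 1 turns these observations into an exact optimal error and a method that attains it without repeating a call.

### 1.1 Our Contributions and Paper Organization

- **Method.** We compare each response once with the responses of $L$ anchor models and learn weights for the resulting patterns of verdicts. This takes at most $mnL$ calls, where $L$ may grow arbitrarily slowly, compared with $Km\binom n2$ calls for $K$ repetitions of every pair.
- **Theory.** For a fixed judge, a regular scalar skill model, and increasing expected verdicts, we find the optimal Kendall error with its exact constant and prove that the method attains it. For an arbitrary fixed population of models, repetition lowers the Bayes error by an amount that vanishes as $n\to\infty$, uniformly in $m$.
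- **Truncation.** We derive the limiting error of truncated net-win scores under shared responses. We also identify, up to the exponent of $n$, the rank of the judge at which single judgments stop reproducing these scores.

Section 2 describes the method, Section 3 states the results, and Section 4 gives examples and limitations. The appendices contain the proofs.

### 1.2 Related Work

**Repeated judgments.** Anonymous (2027) is our starting point. Dorner & Hardt (2024) show that single labels on more examples are preferable to majority labels when comparing two classifiers. Anand (2026) finds, from estimated variance components, that one judge run is optimal at the budgets examined. These results trade repetitions against other uses of a budget. We hold the prompts and responses fixed and give the competing procedure its repetitions for free. Aiyer & Shao (2026) study how many repetitions are needed for ranking under heterogeneous preferences. Variance decompositions for judgments that share a response appear in arXiv:2612.30229.

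**Statistical methods for pairwise comparisons.** Chen et al. (2022) determine the minimax Kendall rate for independent BT comparisons, up to constants in the polynomial regime. We borrow their idea of grouping similar competitors before refining their order. Shah & Wainwright (2018) analyze counting without a parametric link, and Xu et al. (2025) show that binarizing ordinal outcomes can improve counting. Frauen et al. (2026) develop nonparametric inference for prescribed ranking scores. Our model neither contains nor is contained in the independent BT model. To our knowledge, an exact optimal Kendall constant was not previously known for an unknown, general judge acting on shared responses.

**Exchangeable graphs and adaptive estimation.** Recovering edge probabilities from one large exchangeable graph is a classical topic (Aldous, 1981; Chatterjee, 2015). Lemma 6(a) and Theorem 4(a) are versions of this fact. Profiles and their inner products are used by Lovász & Szegedy (2010) and Zhang et al. (2017). Tang et al. (2013) prove universal consistency of vertex classification from labeled vertices for a class of kernels. Learning an efficient score function goes back to Hájek (1962), Stone (1975), and Bickel (1982). In particular, Hájek shows that exact ranks can be fully efficient for testing. Theorem 1 establishes full efficiency for unlabeled verdicts that may be noisy, intransitive, and different in character on every prompt.

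## 2 Methods: Anchors, Records, and Ranking

There are $n$ models and $m$ prompts. Model $i$ gives one response $r_{si}$ to prompt $x_s$. A call on the pair $(i,j)$ returns $Y_{sij}\in\{+1,0,-1\}$, denoting a win, tie, or loss for $i$. We put $Y_{sji}=-Y_{sij}$ and $Y_{sii}=0$.

Write $N=\min\{n,m\}$. The method has one tuning parameter, an integer $L=L_N$ satisfying

$$L\to\infty,\qquad L^2=o(\log N).\tag{1}$$

Set $G=3^{L^2}$, so that $G\to\infty$ and $G=N^{o(1)}$. Models $1,\dots,L$ are the *anchors*. Their skills are unknown. On each prompt, we judge once every pair that contains an anchor.

We first compute a preliminary score and round it:

$$b_i=\frac1{mL}\sum_{s=1}^m\sum_{a=1}^L Y_{sia},\qquad c_i=\eta\lfloor b_i/\eta\rfloor,\qquad \eta=\sqrt{G/m}.\tag{2}$$

Models with the same $c_i$ form a group.

For $i>L$, the *record* of model $i$ on prompt $s$ is

$$Z_{si}=\big((Y_{sia})_{a\le L},\ (Y_{saa'})_{a<a'\le L}\big).$$

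A record takes at most $G$ values. Let $\widehat p_i$ be the empirical distribution of $Z_{1i},\dots,Z_{mi}$.

For a group value $c$, let $\widehat p_c^{\,\pm}$ be the average of $\widehat p_k$ over the models $k>L$ with $0<\pm(b_k-c)\le1/G$. An empty average is zero. We give record $z$ the weight

$$\widehat h_c(z)=\frac{\widehat p_c^{\,+}(z)-\widehat p_c^{\,-}(z)}{\widehat p_c^{\,+}(z)+\widehat p_c^{\,-}(z)+G^{-4}}.\tag{3}$$

Thus a record has positive weight if it is more common among slightly stronger models than among slightly weaker ones.

The final ranking orders the groups by decreasing $c$. Within a group, it orders models by decreasing $\sum_z\widehat h_c(z)\widehat p_i(z)$. Anchors come last in their groups, and remaining ties are broken by index. The computation is polynomial in $n$ and $m$.

## 3 Theoretical Analysis: A Statistical Model for Shared Responses

All spaces are standard Borel. The prompts are i.i.d. Independently, the models have i.i.d. types $\omega_i$ and continuously distributed skills $\theta_i=\theta(\omega_i)$. Only the order of the skills matters, so we take them to be uniform on $[0,1]$. Given the prompts and types, the responses are independent, with $r_{si}\sim P_{\omega_i}(\cdot\mid x_s)$.

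A *judge* is any measurable family of probability vectors $J_x(r,r')$ on $\{+1,0,-1\}$ satisfying $J_x(r',r)(y)=J_x(r,r')(-y)$. Randomizing the presentation order ensures this symmetry. Given the prompts, types, and responses, calls are independent with laws $J_{x_s}(r_{si},r_{sj})$. Except in Theorem 4, these distributions do not change with $n$ or $m$.

The risk of a ranking is its expected normalized Kendall error,

$$\mathcal R=\binom n2^{-1}\sum_{i<j}\mathbb P[\text{the ranking orders }i,j\text{ against their skills}].$$

We consider two benchmarks. Both know all the distributions, observe the prompts, and learn about the responses only through the judge.

- $\mathcal R^{(1)}_{n,m}$ is the smallest risk given one call for every prompt and pair.
- $\mathcal R^{(\infty)}_{n,m}$ is the smallest risk given all the exact vectors $J_{x_s}(r_{si},r_{sj})$.

Calls can be simulated from the exact vectors. Hence $\mathcal R^{(\infty)}_{n,m}$ is a lower bound for every scheme of repetition, adaptive querying, truncation, and aggregation, including BT fitting.

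Let $\overline P_x=\mathbb E P_\omega(\cdot\mid x)$ be the response distribution of a random model. The *profile* of response $r$ on prompt $x$ is

$$A_x(r)=J_x(r,\cdot)\in L^2(\overline P_x;\mathbb R^3).\tag{4}$$

Our main theorem uses two assumptions.

**(R) Regular scalar skill.** The type is $\omega=\theta$. The law of $(x,r)$ at skill $\theta$ has density $\xi_\theta^2$, with $\xi_\theta\ge0$, relative to a fixed measure $\nu$. The map $\theta\mapsto\xi_\theta$ is continuously differentiable from $[0,1]$ to $L^2(\nu)$, and $\dot\xi_\theta=\xi_\theta\lambda_\theta/2$ for a score function $\lambda_\theta$.

**(M) Increasing expected verdicts.** The function $w(\theta,\theta')=\mathbb E[Y_{sij}\mid\theta_i=\theta,\theta_j=\theta']$ has a continuous, positive derivative $\partial_1w$ on $[0,1]^2$.

Assumption (R) is the usual Hellinger regularity of a parametric family. Assumption (M) concerns only averages over prompts and responses. On individual responses, the judge may be discontinuous, cyclic, or confidently wrong. Define the score function and Fisher information of the profile by

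$$\psi_\theta=\mathbb E_\theta[\lambda_\theta(x,r)\mid x,A_x(r)],\qquad I(\theta)=\mathbb E_\theta\psi_\theta^2.\tag{5}$$

**Theorem 1 (Optimal ranking without repetition).** *Assume (R) and (M). Then $I$ is bounded away from zero. Let $\widehat{\mathcal R}_{n,m}$ be the risk of the method in Section 2, with any $L$ satisfying (1). As $\min\{n,m\}\to\infty$,*

$$\lim\sqrt m\,\widehat{\mathcal R}_{n,m}=\lim\sqrt m\,\mathcal R^{(\infty)}_{n,m}=\frac2{\sqrt\pi}\int_0^1\frac{d\theta}{\sqrt{I(\theta)}}.\tag{6}$$

The judge enters (6) only through which responses it distinguishes. Its noise level does not appear. Moreover, one method attains the constant for every instance satisfying the assumptions, with no condition relating $n$ to $m$.

The proof is in Appendix A. We show that records asymptotically contain all the information in the profiles, and that (3) learns their score function up to a positive factor. No convergence rate for the weights toward $\psi_\theta$ is needed. Two models that are hard to order have nearly the same record distribution, so a common error in their weights nearly cancels.

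The two benchmarks also agree, in an additive sense, without either assumption.

**Theorem 2 (The value of repetition for any number of prompts).** *For every fixed judge and population of models,*

$$\lim_{n\to\infty}\ \sup_{m\ge1}\big(\mathcal R^{(1)}_{n,m}-\mathcal R^{(\infty)}_{n,m}\big)=0.$$

*Under (R) and (M), also $\sup_{m\ge1}\mathcal R^{(1)}_{n,m}/\mathcal R^{(\infty)}_{n,m}\to1$.*

We next examine truncation. A *vote rule* is an odd function $\varphi:\{+1,0,-1\}^K\to[-1,1]$. Its net-win score is

$$S_i=\frac1{m(n-1)}\sum_s\sum_{j\ne i}\varphi\big(Y^{(1)}_{sij},\dots,Y^{(K)}_{sij}\big).\tag{7}$$

Truncation at $\tau$ is the rule that returns the modal verdict if its vote share is at least $\tau$, and zero otherwise. Tied modes are averaged. Let $F(J)$ be the mean of $\varphi$ over $K$ independent calls with law $J$, and put

$$\chi(x,r)=\int F(J_x(r,r'))\,\overline P_x(dr').$$

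**Proposition 3 (The error of a vote rule).** *Fix $K$ and $\varphi$. Assume (R), and assume (M) with $\varphi$ in place of a single verdict. Let $\varrho(\theta)$ be the correlation, at skill $\theta$, between $\psi_\theta$ and $\chi-\mathbb E_\theta[\chi\mid x]$. As $\min\{n,m\}\to\infty$, the risk of ranking by (7) satisfies*

$$\sqrt m\,\mathcal R\longrightarrow\frac2{\sqrt\pi}\int_0^1\frac{d\theta}{\varrho(\theta)\sqrt{I(\theta)}}.$$

Truncation can therefore help by aligning $\chi$ more closely with the efficient score function. The method of Section 2 attains the value corresponding to $\varrho\equiv1$.

Finally, we allow the judge to become more complex as $n$ grows. Say that it has *rank at most $d$* if, for each $x$, the function $J_x(r,r')(+1)$ is a sum of $d$ terms of the form $f(r)g(r')$.

**Theorem 4 (The complexity at which repetition matters).**

*(a) Given $d$, $K$, and $\varphi$, there are scores $\widehat S_i$ computed from one call per prompt and pair such that, for every population and every judge of rank at most $d$,*

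$$\frac1n\sum_i\mathbb E|\widehat S_i-S_i|\le CK\sqrt{d/n}$$

*for all $n\ge2$ and $m\ge1$. The constant $C$ is universal.*

*(b) For every $\alpha>0$, there are a fixed $K$ and a sequence of populations and judges of rank at most $n^{1+\alpha}$ with the following property. Uniformly over $1\le m\le n$, ranking by (7) with truncation at $\tau=1$ has risk tending to $0$, while $\mathcal R^{(1)}_{n,m}\to1/2$.*

In particular, the convergence in Theorem 2 cannot be uniform over judges. Appendix B proves Theorem 2, and Appendix C proves Proposition 3 and Theorem 4.

## 4 Examples and Limitations

The judges in these examples declare no ties, and the distributions do not depend on the prompt.

**Weak and perfect judges.** Let $r\sim\mathcal N(\theta,\sigma^2)$, and let the expected verdict be $\varepsilon\operatorname{sign}(r-r')$, where $0<\varepsilon\le1$. The mean verdict against a random opponent is strictly increasing in $r$, so the profile determines $r$. Thus $I=\sigma^{-2}$, and the optimal error is asymptotic to $2\sigma/\sqrt{\pi m}$. A judge that is right $51\%$ of the time has the same limit as a perfect judge. So does a BT judge at any fixed temperature.

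**Cycles can carry information.** Let $r=(q,v)$ have independent $\mathcal N(\theta,\sigma^2)$ coordinates, and let the expected verdict be

$$(1-\varepsilon)\tanh(q-q')+\varepsilon\sin(v-v').$$

For small $\varepsilon>0$, assumption (M) holds, although the judge has preference cycles. The profile determines both $q$ and $v$ modulo $2\pi$, so $I>\sigma^{-2}$. This judge has a smaller limiting error than a perfect judge of $q$.

**Choosing a threshold may not suffice.** Let $r=\theta+e$, where $e\sim\frac12\mathcal N(0,1)+\frac12\mathcal N(0,\varepsilon^2)$, and let the judge always prefer the larger response. Every $K$ and $\tau$ gives the same scores. Here $\chi=2\Psi-1$, where $\Psi$ is the distribution function of a random model's response.

Since $\Psi'\le1$, we have $\mathbb E_\theta[\chi\psi_\theta]\le2$. The $\mathcal N(0,1)$ component keeps the variance of $\chi$ bounded below. Hence the constant in Proposition 3 stays bounded away from zero as $\varepsilon\to0$. In contrast, the Cramér–Rao inequality for $\tanh((r-\theta)/\varepsilon)$ shows that $I$ is at least a constant multiple of $\varepsilon^{-2}$. The ratio between the best truncated net-win error and the optimal error can therefore be arbitrarily large.

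**Limitations.** Theorem 1 is asymptotic, and the number of possible records grows quickly with $L$. It does not show that repetition is useless on a benchmark with twenty models, and we report no experiments. Assumption (R) also requires models of equal skill to have the same response distribution. Theorem 2 removes this requirement, but its benchmarks know the distributions.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## A Proof of Theorem 1

We first identify the information in the profiles and show that single judgments recover it. We then prove the lower bound and analyze the learned weights. Constants $C$ in this appendix depend only on the fixed distributions.

To treat profiles as random variables, encode $A_x(r)$ by the integrals $\int_BJ_x(r,r')\overline P_x(dr')$, where $B$ ranges over a countable generating algebra. This encoding is jointly measurable and determines the profile for each $x$.

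Under (R), the law of $(x,r)$ is continuous in total variation as a function of $\theta$. Every such law is therefore dominated by their uniform mixture, which we take as $\nu$. The map $\theta\mapsto\xi_\theta^2$ is continuously differentiable in $L^1(\nu)$, with derivative $\xi_\theta^2\lambda_\theta$. Since the prompt distribution does not depend on $\theta$, differentiation gives

$$\mathbb E_\theta[\lambda_\theta\mid x]=\mathbb E_\theta[\psi_\theta\mid x]=0.\tag{8}$$

**The information in one comparison graph.** The next two lemmas concern one random prompt $x$. We omit its index and write $A_i=A_x(r_i)$.

**Lemma 5 (Profiles determine the judge's probabilities).** *For $i\ne j$, the vector $J_x(r_i,r_j)$ is almost surely a function of $(x,A_i,A_j)$.*

*Proof.* Fix $x$ and an outcome $y$. Let $\Pi$ be conditional expectation given $A_x(r)$, acting on $L^2(\overline P_x)$. Expand $k(r,r')=J_x(r,r')(y)$ in an orthonormal basis in its second variable. Each coefficient is a function of $A_x(r)$, so $(\Pi\otimes\mathrm{Id})k=k$. The symmetry of $J$ gives $(\mathrm{Id}\otimes\Pi)k=k$ as well. Hence $(\Pi\otimes\Pi)k=k$. Given $x$, the responses $r_i,r_j$ are independent with law $\overline P_x$, which proves the claim. □

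Now take infinitely many models $1,2,\dots$ from the population and an additional model $0$. Judge every pair once, and define

$$\mathcal G_L=\sigma\big(\theta_1,\dots,\theta_L;\ Y_{jk},\ 0\le j<k\le L\big).$$

Let $\mathcal G_\infty$ be the $\sigma$-field generated by all of these.

**Lemma 6 (Single judgments recover the information in the profiles).**

*(a) The vector $J_x(r_1,r_2)$ is almost surely a function of $(Y_{jk})_{1\le j<k}$.*

*(b) Assume (R), and give model $0$ any fixed skill $\theta$. Then $\mathbb E[\lambda_\theta(x,r_0)\mid\mathcal G_L]\to\psi_\theta(x,A_0)$ in $L^2$.*

*Proof.* At first, draw model $0$ from the population too. For $j\ne k$, the strong law conditional on $(x,r_j,r_k)$ gives

$$\lim_{T\to\infty}\frac1T\sum_{l=1}^T\mathbf 1\{Y_{jl}=Y_{kl}\}=\langle A_j,A_k\rangle.\tag{9}$$

For $M\ge3$, define the finite-valued map

$$\Gamma_M(a)=\big(\lfloor2^M\langle a,A_l\rangle\rfloor\big)_{3\le l\le M}.$$

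By (9), the verdicts determine $\Gamma_M(A_j)$ whenever $j\notin\{3,\dots,M\}$.

Let $f$ be bounded and measurable. Average $f(\theta_j)$ over the indices $j>M$ with $\Gamma_M(A_j)=\Gamma_M(A_0)$. By the conditional strong law, the limit of these averages is

$$\mathbb E[f(\theta_0)\mid x,A_3,\dots,A_M,\Gamma_M(A_0)].\tag{10}$$

This variable is therefore $\mathcal G_\infty$-measurable, up to null sets. Similarly, average $\mathbf 1\{Y_{2j,2j+1}=y\}$ over the indices $j>M$ with $\Gamma_M(A_{2j})=\Gamma_M(A_1)$ and $\Gamma_M(A_{2j+1})=\Gamma_M(A_2)$. This shows that the verdicts among models $1,2,\dots$ determine

$$\mathbb E[J_x(r_1,r_2)(y)\mid x,A_3,\dots,A_M,\Gamma_M(A_1),\Gamma_M(A_2)].\tag{11}$$

The conditioning $\sigma$-fields in (10) and (11) increase with $M$. Given $x$, the profiles are i.i.d. in a separable Hilbert space. Thus $(A_l)_{l\ge3}$ is almost surely dense in their support, and each of $A_0,A_1,A_2$ is the limit of its projections onto $\operatorname{span}(A_3,\dots,A_M)$. These projections are determined by the $A_l$ and the corresponding inner products.

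Martingale convergence and conditional independence now show that (10) tends to $\mathbb E[f(\theta_0)\mid x,A_0]$. Likewise, (11) tends to $\mathbb E[J_x(r_1,r_2)(y)\mid x,A_1,A_2]$. Together with Lemma 5, this proves (a).

For (b), put $\rho_t=\mathbb E_\nu[\xi_t^2\mid x,A_0]$. This is the density of $(x,A_0)$ at skill $t$. Bayes' formula gives

$$\mathbb E[f(\theta_0)\mid x,A_0]=\int_0^1f(t)\rho_t\,dt.$$

The map $t\mapsto\rho_t$ is continuously differentiable in $L^1$, with derivative $\rho_t\psi_t$. The $\mathcal G_\infty$-measurable variables form a closed subspace of $L^1$. Taking $f$ to be normalized indicators of shrinking intervals shows that this subspace contains every $\rho_\theta$. It therefore also contains $\rho_\theta\psi_\theta$.

Now fix $\theta_0=\theta$. The law of the remaining variables is absolutely continuous with respect to their previous law, and $\rho_\theta>0$ almost surely. Hence $\psi_\theta$ is $\mathcal G_\infty$-measurable. By Lemma 5, $r_0$ is conditionally independent of $\mathcal G_\infty$ given $(x,A_0)$. Consequently,

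$$\mathbb E[\lambda_\theta\mid\mathcal G_L]=\mathbb E[\psi_\theta\mid\mathcal G_L]\longrightarrow\psi_\theta\quad\text{in }L^2.\qquad\square$$

Write $\mathbf a=(\theta_1,\dots,\theta_L)$ for the anchor skills. Given $\mathbf a$, let $p_t$ be the law of a record at skill $t$. It is obtained from the law of $(x,r)$ by a Markov kernel that does not depend on $t$. Define

$$g(z)=\mathbb E_\theta[\lambda_\theta\mid Z=z,\mathbf a],\qquad v_L(\theta)=\sum_zp_\theta(z)g(z)^2,\qquad W(t)=\frac1L\sum_{a=1}^Lw(t,\theta_a).$$

Let $\kappa=\min\partial_1w>0$. Then $\kappa\le W'\le C$, and the functions $W'$ are equicontinuous over all $L$ and $\mathbf a$.

The average verdict against the anchors is a function of the record, bounded by one, with mean $W(\theta)$. Differentiating its mean and applying Cauchy–Schwarz gives $v_L(\theta)\ge W'(\theta)^2$. Moreover, $\psi_\theta$ is independent of $\mathbf a$. Lemma 6(b) therefore yields, for every $\theta$,

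$$\kappa^2\le v_L(\theta)\le C,\qquad \mathbb E|v_L(\theta)-I(\theta)|\longrightarrow0.\tag{12}$$

In particular, $I\ge\kappa^2$.

**The lower bound.** We use two standard facts. If a family is differentiable in quadratic mean with score $\lambda$, then the family of laws of a statistic $T$ is differentiable in quadratic mean with score $\mathbb E[\lambda\mid T]$ (Bickel et al., 1993, Appendix A.5). For such a family with score $\psi$ and information $I$, the log likelihood ratio of $\theta+u/\sqrt m$ to $\theta$, from $m$ observations, is $um^{-1/2}\sum_s\psi(X_s)-u^2I/2+o_{\mathbb P}(1)$ under $\theta$ (van der Vaart, 1998, Theorem 7.2).

Let $\Phi$ be the standard normal distribution function. We will also use

$$2\int_0^\infty\Phi\big(-u\sqrt{I/2}\big)\,du=\frac2{\sqrt{\pi I}}.\tag{13}$$

**Lemma 7 (A bound for unlimited repetition).** *Under (R) and (M), $\inf_{n\ge2}\mathcal R^{(\infty)}_{n,m}>0$ for every $m$, and*

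$$\liminf_{m\to\infty}\ \inf_{n\ge2}\sqrt m\,\mathcal R^{(\infty)}_{n,m}\ge\frac2{\sqrt\pi}\int_0^1I(\theta)^{-1/2}d\theta.$$

*Proof.* Reveal all prompts and profiles. By Lemma 5, this can only reduce the risk. Given the prompts, different models are independent. Thus only $(x_s,A_{s1},A_{s2})_{s\le m}$ matters for ordering models $1$ and $2$, where $A_{si}=A_{x_s}(r_{si})$.

Also reveal the unordered pair of their skills, $\{\theta,\theta+u/\sqrt m\}$ with $u>0$. Two equally likely assignments remain. Let $\Lambda_1,\Lambda_2$ be their likelihood ratios relative to the law in which both skills equal $\theta$. Every decision has error at least $\frac12\mathbb E\min(\Lambda_1,\Lambda_2)$. For fixed $m$, this tends to $1/2$ as $u\to0$, by continuity in total variation. This proves the first claim.

For fixed $\theta\in(0,1)$ and $u>0$, the two standard facts give

$$\log\Lambda_k=u\Delta_k-u^2I(\theta)/2+o_{\mathbb P}(1),\qquad \Delta_k=m^{-1/2}\sum_s\psi_\theta(x_s,A_{sk}).$$

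By (8) and conditional independence, $\Delta_1$ and $\Delta_2$ converge jointly to independent $\mathcal N(0,I(\theta))$ variables. The limiting problem tests two Gaussian means at Mahalanobis distance $u\sqrt{2I(\theta)}$. The lower limit of the error is therefore at least $\Phi(-u\sqrt{I(\theta)/2})$.

The pair $(\theta,u)$ has density $2/\sqrt m$ on its range. Fatou's lemma and (13) give the stated bound for models $1$ and $2$. The same bound applies to every pair and does not involve $n$. □

**The learned weights.** Put $u_0=2\sqrt G/\kappa$. Consider two non-anchor models with skills $\theta_i=\theta$ and $\theta_j=\theta+u/\sqrt m$, where

$$\frac2{\kappa G}\le\theta\le1-\frac2{\kappa G},\qquad 0<u\le u_0.\tag{14}$$

We condition on these two skills and on $\mathbf a$. The other skills remain independent and uniform. Define

$$U^\pm=\{t:0<\pm(W(t)-W(\theta))\le1/G\},\qquad \delta=\frac1{GW'(\theta)}.$$

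The intervals $U^\pm$ adjoin $\theta$. By equicontinuity, each has length $(1+o(1))\delta$, and $\delta$ is of order $1/G$. Let $p^\pm$ be the average of $p_t$ over $U^\pm$, and set

$$h=\frac{p^+-p^-}{p^++p^-+G^{-4}},\qquad H=\frac{2h}{\delta}.$$

Then $|h|\le1$ and $|H|\le CG$.

**Lemma 8 (Approximation of the score function).** *As $N\to\infty$, uniformly in $\mathbf a$ and over (14),*

$$\|H-g\|_{L^2(p_\theta)}\to0,\tag{15}$$

$$\mathbb P\big[\|\widehat h_{c_i}-h\|_\infty>CG^7N^{-1/4}\big]=O(1/G).\tag{16}$$

*Proof.* We first verify that

$$\lim_{M\to\infty}\sup_\theta\mathbb E_\theta\big[\lambda_\theta^2\mathbf 1\{|\lambda_\theta|>M\}\big]=0.\tag{17}$$

The expectation equals $4\int\dot\xi_\theta^2\mathbf 1\{2|\dot\xi_\theta|>M\xi_\theta\}\,d\nu$. Take $t_k\to t$ and $M_k\to\infty$, and pass to a subsequence along which $\xi_{t_k}$ and $\dot\xi_{t_k}$ converge almost everywhere. The indicators tend to zero where $\xi_t>0$, while $\dot\xi_t=0$ elsewhere. Since $\dot\xi_{t_k}^2\to\dot\xi_t^2$ in $L^1$, the integrals tend to zero. Compactness proves (17).

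Let $\lambda^\circ=\lambda_\theta\mathbf 1\{|\lambda_\theta|\le\delta^{-1/2}\}$. By (R) and (17), uniformly for $t\in U^\pm$,

$$\xi_t=\xi_\theta\big(1+(t-\theta)\lambda^\circ/2\big)+e_t,\qquad \|e_t\|_{L^2(\nu)}=o(\delta).$$

Square this identity and average over $U^\pm$. The result has the form

$$\xi_\theta^2\big(1\pm\delta\lambda_\theta/2+\alpha_0^\pm\big)+\beta_0^\pm,$$

where $\beta_0^\pm\ge0$ is the average of $e_t^2$ and has integral $o(\delta^2)$. The function $\alpha_0^\pm$ has $L^2$ norm $o(\delta)$ at skill $\theta$. Indeed, the average of $t-\theta$ is $\pm\delta/2+o(\delta)$, the term $(t-\theta)^2(\lambda^\circ)^2$ has norm $O(\delta^{3/2})$, and $(t-\theta)\lambda^\circ$ is uniformly bounded in the cross term with $e_t$.

Apply the Markov kernel that produces the record. Conditional expectation contracts $L^2$, so

$$p^\pm=p_\theta(1\pm\delta g/2+\alpha^\pm)+\beta^\pm,$$

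with $\|\alpha^\pm\|_{L^2(p_\theta)}=o(\delta)$, $\beta^\pm\ge0$, and $\sum_z\beta^\pm(z)=o(\delta^2)$. On $\{p_\theta>0\}$, put

$$\epsilon=|\alpha^+|+|\alpha^-|+\min\Big\{1,\frac{\beta^++\beta^-+G^{-4}}{p_\theta}\Big\}.$$

There are at most $G$ records, so the last term has squared norm at most $o(\delta^2)+G^{-3}$. Hence $\|\epsilon\|_{L^2(p_\theta)}=o(\delta)$.

Where $\epsilon<1$, multiply the definition of $h$ by its denominator and divide by $p_\theta$. Using $|h|\le1$ both there and on the complement gives

$$|2h-\delta g|\le2\epsilon+\delta|g|\mathbf 1\{\epsilon\ge1\}.$$

The event $\{\epsilon\ge1\}$ has probability $o(1)$. Jensen's inequality and (17) give $\mathbb E[g^2;\epsilon\ge1]\le\mathbb E[\lambda_\theta^2;\epsilon\ge1]=o(1)$. This proves (15).

For (16), compare the unnormalized vectors

$$\widehat q^{\,\pm}=\frac1{n-L}\sum_{k>L}\mathbf 1\{0<\pm(b_k-c_i)\le1/G\}\,\widehat p_k,\qquad q^\pm=\int_{U^\pm}p_t\,dt.$$

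For $k\notin\{i,j\}$, the indicator can differ from $\mathbf 1\{\theta_k\in U^\pm\}$ only in two cases:

- $|b_k-W(\theta_k)|+|c_i-W(\theta)|>m^{-1/4}$, which has probability $O(G/\sqrt m)$ by Chebyshev's inequality;
- $W(\theta_k)$ is within $m^{-1/4}$ of an endpoint of $W(U^\pm)$, which has probability $O(m^{-1/4})$.

Also, $\mathbb E|\widehat p_k(z)-p_{\theta_k}(z)|\le m^{-1/2}$. The variables $\mathbf 1\{\theta_k\in U^\pm\}p_{\theta_k}(z)$ are i.i.d. in $[0,1]$ with mean $q^\pm(z)$. Models $i$ and $j$ contribute at most $2/(n-L)$. Summing over $z$ therefore gives

$$\mathbb E\|\widehat q^{\,\pm}-q^\pm\|_1\le CGN^{-1/4}.$$

By Markov's inequality, both norms are at most $G^2N^{-1/4}$ with probability $1-O(1/G)$. Since $q^\pm$ has mass of order $1/G$, normalization gives $\|\widehat p_{c_i}^{\,\pm}-p^\pm\|_1\le CG^3N^{-1/4}$. Finally, the partial derivatives of $(a-b)/(a+b+G^{-4})$ are bounded by $2G^4$ for $a,b\ge0$. This proves (16). □

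*Proof of Theorem 1.* Since $\mathcal R^{(\infty)}_{n,m}\le\widehat{\mathcal R}_{n,m}$, Lemma 7 leaves only the upper bound for the method.

*Step 1: distant pairs and anchors.* Given all skills, $b_i$ is an average of $m$ i.i.d. variables in $[-1,1]$ with mean $W(\theta_i)$. This includes the anchors, because $w(t,t)=0$.

Suppose $\theta_j-\theta_i=u/\sqrt m>0$. An error on this pair requires $b_j-b_i<\eta$. For $u\ge u_0$, Hoeffding's inequality bounds its probability by $e^{-\kappa^2u^2/32}$. Thus every pair has unconditional error $O(\sqrt{G/m})$. Pairs containing an anchor form a fraction $O(L/n)$ of all pairs and contribute $o(m^{-1/2})$ to the risk.

For a non-anchor pair, call the weaker model $i$ and the stronger model $j$. Its error probability, multiplied by $\sqrt m$, is the integral of the conditional error against $2\,d\theta\,du$. The range $u>u_0$ contributes $o(1)$. The remaining values of $\theta$ excluded by (14) contribute $O(u_0/G)=o(1)$. We may therefore assume (14).

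*Step 2: different groups.* An error with $c_i\ne c_j$ requires $b_j<b_i$. Its probability is at most $e^{-\kappa^2u^2/8}$, which is integrable in $u$.

For each $\mathbf a$, the set of $\theta$ for which $W(\theta)$ lies within $G^{1/4}/\sqrt m$ of $\eta\mathbb Z$ has measure $O(G^{-1/4})$. Outside this set, Chebyshev's inequality gives $\mathbb P[c_i\ne c_j]\to0$ uniformly, for each fixed $u$. By dominated convergence in $u$, errors between different groups contribute $o(1)$ to the integral.

*Step 3: the same group.* Let $D_s=H(Z_{sj})-H(Z_{si})$. We have $\mathbb E\|\widehat p_j-\widehat p_i\|_1\le CG/\sqrt m$, so this norm is at most $G^2/\sqrt m$ with probability $1-O(1/G)$. Together with (16), this gives

$$\Big|\frac{2\sqrt m}{\delta}\sum_z\widehat h_{c_i}(z)\big(\widehat p_j(z)-\widehat p_i(z)\big)-\frac1{\sqrt m}\sum_sD_s\Big|\le\varepsilon_N:=CG^{10}N^{-1/4}$$

outside an event of probability $O(1/G)$. Note that $\varepsilon_N\to0$. The exceptional event contributes $O(u_0/G)=o(1)$ to the integral. It remains to bound

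$$\mathbb P\Big[m^{-1/2}\sum_sD_s\le\varepsilon_N\Big].\tag{18}$$

Under our conditioning, the $D_s$ are i.i.d. and bounded by $CG$. Write $v=v_L(\theta)$. We claim that, uniformly,

$$\sqrt m\,\mathbb ED_s=u(v+o(1)),\qquad \mathbb ED_s^2\le2v+o(1).\tag{19}$$

For the mean, let $\overline H(x,r)=\mathbb E[H(Z)\mid x,r,\mathbf a]$. The derivative of $t\mapsto\sum_zH(z)p_t(z)$ is $2\langle\overline H\xi_t,\dot\xi_t\rangle$. At $t=\theta$, it equals $\sum_zHg\,p_\theta=v+o(1)$ by (15). For $|t-\theta|\le u_0/\sqrt m$, it differs from this value by at most

$$2\|\overline H\xi_\theta\|\,\|\dot\xi_t-\dot\xi_\theta\|+2\|H\|_\infty\|\xi_t-\xi_\theta\|\,\|\dot\xi_t\|=o(1),$$

since $\|\overline H\xi_\theta\|\le\|H\|_{L^2(p_\theta)}\le C$. Integrating the derivative proves the first part of (19).

For the second moment, replacing $\theta_j$ by $\theta$ changes the law of $D_s$ by $O(u_0/\sqrt m)$ in total variation. It therefore changes $\mathbb ED_s^2$ by $O(G^2u_0/\sqrt m)=o(1)$. At equal skills, $Z_{si}$ and $Z_{sj}$ are i.i.d. given the prompt, the anchor responses, and the verdicts among the anchors. Hence $\mathbb E[H(Z_{si})H(Z_{sj})]\ge0$, and $\mathbb ED_s^2\le2\|H\|^2_{L^2(p_\theta)}=2v+o(1)$.

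By (12), (19), and Chebyshev's inequality, (18) is at most $\min\{1,C/u^2\}$ for large $N$. Now fix $u>0$. Along any subsequence on which $v$ and $\operatorname{Var}D_s$ converge, the Lindeberg theorem applies, because $|D_s|=o(\sqrt m)$. The limit is a possibly degenerate normal law with mean $u\lim v$ and variance at most $2\lim v$. Thus (18) is at most

$$\Phi\big(-u\sqrt{v_L(\theta)/2}\big)+o(1),$$

uniformly in $\mathbf a$. Average over $\mathbf a$ using (12), and integrate over $(\theta,u)$ using the integrable bound above. By (13),

$$\limsup\sqrt m\,\widehat{\mathcal R}_{n,m}\le\frac2{\sqrt\pi}\int_0^1I(\theta)^{-1/2}d\theta.\qquad\square$$

## B Proof of Theorem 2

Take infinite sequences of prompts and models, with one call for every prompt and pair. For $n\le\infty$, let $\mathcal F_{n,m}$ be generated by the first $m$ prompts and their verdicts among the first $n$ models. Put

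$$\pi_{ij}^{n,m}=\mathbb P[\theta_i>\theta_j\mid\mathcal F_{n,m}].$$

The conditional risk of a ranking is the average of $\pi^{n,m}_{ji}$ over the pairs in which it places $i$ above $j$.

By Lemma 6(a), the exact probability vectors on the first $m$ prompts are $\mathcal F_{\infty,m}$-measurable. Thus $\mathcal R^{(\infty)}_{n,m}$ is at least the optimal risk for ranking the first $n$ models given $\mathcal F_{\infty,m}$. Comparing the two conditional minimization problems and using exchangeability gives

$$0\le\mathcal R^{(1)}_{n,m}-\mathcal R^{(\infty)}_{n,m}\le\mathbb E|\pi_{12}^{\infty,m}-\pi_{12}^{n,m}|\le\sqrt{a(\infty,m)-a(n,m)},$$

where $a(n,m)=\mathbb E(\pi_{12}^{n,m})^2$.

The function $a$ is bounded and nondecreasing in both arguments. For each $m$, martingale convergence gives $a(n,m)\to a(\infty,m)$. Given $\varepsilon>0$, choose $m_0$ with $a(\infty,m_0)>\sup_ma(\infty,m)-\varepsilon$. For large $n$, we have $a(\infty,m)-a(n,m)<\varepsilon$ for all $m\le m_0$. Monotonicity then bounds the difference by $2\varepsilon$ for every $m>m_0$. This proves the first claim.

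For the ratio, take any sequence $(n,m_n)$ with $n\to\infty$. After passing to a subsequence, either $m_n$ is constant or $m_n\to\infty$. In the first case, use the additive result and the positivity in Lemma 7. In the second, use Theorem 1 and $\mathcal R^{(\infty)}\le\mathcal R^{(1)}\le\widehat{\mathcal R}$. □

## C Truncation and the Complexity of the Judge

### C.1 Proof of Proposition 3

Let $w_\varphi(\theta,\theta')$ be the expected value of the vote rule at the two skills. Fix $\theta_i=\theta$ and $\theta_j=\theta+u/\sqrt m$, with $u>0$. Given all skills, $S_j-S_i$ is an average of $m$ i.i.d. variables $D_s\in[-2,2]$. Since $w_\varphi(t,t)=0$, their mean is

$$\frac1{n-1}\sum_{k=1}^n\big[w_\varphi(\theta_j,\theta_k)-w_\varphi(\theta_i,\theta_k)\big].$$

This is at least $\kappa_\varphi u/\sqrt m$, where $\kappa_\varphi=\min\partial_1w_\varphi>0$. Hoeffding's inequality bounds the error probability by $e^{-\kappa_\varphi^2u^2/8}$.

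Write $\chi^\circ=\chi-\mathbb E_\theta[\chi\mid x]$. The conditional mean, multiplied by $\sqrt m$, converges in probability to

$$u\int_0^1\partial_1w_\varphi(\theta,t)\,dt=u\,\mathbb E_\theta[\chi\lambda_\theta]=u\,\mathbb E_\theta[\chi^\circ\psi_\theta]>0.$$

The last equality uses (8) and the fact that $\chi$ is a function of the prompt and the profile.

Given the prompt, the other models' responses are i.i.d. with law $\overline P_x$. Hence $D_s-\chi(x_s,r_{sj})+\chi(x_s,r_{si})\to0$ in $L^2$. The conditional variance of $D_s$ therefore converges in probability to $2\mathbb E_\theta(\chi^\circ)^2$. By the central limit theorem, the error probability tends to $\Phi(-u\varrho(\theta)\sqrt{I(\theta)/2})$. Dominated convergence and (13) complete the proof. □

### C.2 Proof of Theorem 4

**Part (a).** We use spectral denoising, as in Chatterjee (2015). For one prompt, let $M_{ij}=J_x(r_i,r_j)(+1)$, including the diagonal, and let $O_{ij}=\mathbf 1\{Y_{ij}=+1\}$. The matrix $M$ has rank at most $d$.

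An $n\times n$ matrix with independent centered entries in $[-1,1]$ has expected operator norm at most $C\sqrt n$ (Latała, 2005). Conditional on the responses, apply this separately to the two strict triangles of $O-M$. The diagonal has norm at most one, so $\mathbb E\|O-M\|_{\rm op}\le C\sqrt n$.

Let $\widehat M$ be the rank-$d$ truncated singular value decomposition of $O$. Then $\|\widehat M-O\|_{\rm op}\le\|M-O\|_{\rm op}$, and $\widehat M-M$ has rank at most $2d$. It follows that

$$\mathbb E\|\widehat M-M\|_F\le2\sqrt{2d}\,\mathbb E\|O-M\|_{\rm op}\le C\sqrt{dn}.$$

Project each $(\widehat M_{ij},\widehat M_{ji})$ onto $\{(a,b):a,b\ge0,\ a+b\le1\}$. Use the result as the win and loss probabilities of a vector $\widehat J_{ij}$. Projection does not increase Euclidean error. By Cauchy–Schwarz, the expected total variation error of $\widehat J_{ij}$, averaged over pairs, is at most $C\sqrt{d/n}$.

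Define $\widehat S_i$ by replacing each summand of (7) with the corresponding $F(\widehat J_{ij})$. Coupling the $K$ calls shows that $F$ is $2K$-Lipschitz in total variation. Given the prompts and responses, $S_i$ has variance at most $1/(m(n-1))$, and its mean is the same average with the true vectors. The triangle inequality proves (a).

**Part (b).** The construction combines moment matching with a collision bound, following an idea from distribution testing (Raskhodnikova et al., 2009). Choose an odd $K$ with $\alpha(K-1)>2$, and put $D=\lfloor n^{1+\alpha}/3\rfloor$ for $n\ge3$. Let $\mathsf P_K$ be the Legendre polynomial of degree $K$. On $[-1,1]$, it is bounded by one, is orthogonal to all polynomials of smaller degree, and satisfies $\int t^K\mathsf P_K(t)\,dt>0$.

A response at skill $\theta$ is a pair $r=(c,u)$. The label $c$ is uniform on $\{1,\dots,D\}$. Independently, $u_1,\dots,u_D$ are i.i.d. on $[-1,1]$ with density $(1+\theta\mathsf P_K)/2$. Their first $K-1$ moments do not depend on $\theta$. The judge declares no ties and has

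$$J\big((c,u),(c',u')\big)(+1)=\frac12+\frac{u_{c'}-u'_c}{4}.$$

Its rank is at most $2D+1\le n^{1+\alpha}$.

Consider first one call per pair. Let $E$ be the event that no $K$ responses to the same prompt share a label. For $m\le n$,

$$\mathbb P(E^c)\le mn^KD^{1-K}=O\big(n^{2-\alpha(K-1)}\big)\longrightarrow0.$$

Reveal all labels, together with the skills and responses of models $3,\dots,n$. On $E$, the likelihood of the verdicts is a polynomial in the coordinates of the first two models' responses, of degree at most $K-1$ in each coordinate. Its expectation does not depend on $(\theta_1,\theta_2)$. Every procedure therefore misorders this pair with conditional probability $1/2$. The same holds for every pair, so $\mathcal R^{(1)}_{n,m}\to1/2$.

Now make $K$ calls and truncate at $\tau=1$. If the two relevant coordinates are $a$ and $b$, the expected vote is

$$\Big(\frac12+\frac{a-b}4\Big)^K-\Big(\frac12-\frac{a-b}4\Big)^K.$$

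This polynomial is antisymmetric, has total degree $K$, and has coefficient $2\cdot4^{-K}$ on $a^K$. By orthogonality, its expectation at skills $(\theta,\theta')$ is $\gamma(\theta-\theta')$, where

$$\gamma=4^{-K}\int_{-1}^1t^K\mathsf P_K(t)\,dt>0.$$

This expectation does not depend on the labels. Given the skills and labels, the votes of model $i$ against $j$ and $k$ are independent unless $j$ and $k$ share a label. Therefore

$$\operatorname{Var}(S_i\mid\theta_1,\dots,\theta_n)\le\frac1{n-1}+\frac1D,\qquad \mathbb E[S_i-S_j\mid\theta_1,\dots,\theta_n]=\frac{\gamma n}{n-1}(\theta_i-\theta_j).$$

Chebyshev's inequality and dominated convergence over $(\theta_i,\theta_j)$ show that the risk of the truncated ranking tends to zero, uniformly in $m$. □
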